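\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\wh}{\hat{\bm{w}}}
\newcommand{\wB}{\bm{w}_B}
\newcommand{\bb}{\bm{b}}
\newcommand{\m}{\bm{m}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ave}[1]{\langle #1\rangle}
\title{The Gap between Regularized Maximum Likelihood and Bayes-optimal Estimation in the High-dimensional Gaussian Labeled-unlabeled Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
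\begin{document}
\maketitle

\begin{abstract}
The two-class Gaussian mixture is a basic model of semi-supervised learning. Solving heuristic state evolution equations numerically, Gu and Obuchi found that $\ell_2$-regularized maximum likelihood estimation (RMLE) in this model comes close to the Bayes-optimal (BO) estimator when the regularization is tuned. We give a sharp and rigorous form of this comparison in the proportional limit. When some labels are observed or the classes are imbalanced, we prove that every stationary point of the RMLE objective, at every regularization strength, is strictly suboptimal. As the number $\alpha$ of samples per dimension grows, the smallest attainable gap is $(C+o(1))\alpha^{-3}$ for both the estimation error and the prediction error. We determine the constants $C$ and the limits of the optimal regularization strengths. These limits are finite, and they differ between the two errors exactly when the classes are balanced. Finally, we show that a one-parameter smoothing of the likelihood removes the gap. The smoothed objective is in general non-convex, but its global minimizer attains the BO error for all sample ratios, class proportions, and signal-to-noise ratios. None of the results assumes replica symmetry or a stability condition.
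\end{abstract}
\noindent\textbf{Keywords:} Semi-supervised learning, Non-convex M-estimation, Approximate message passing

\section{Introduction}
Unlabeled samples are usually cheaper than labeled ones, and a standard way to use them is to maximize a likelihood in which the missing labels are hidden variables. In fixed dimension this procedure is asymptotically efficient. When the dimension is proportional to the sample size, the classical guarantee is lost. The benchmark is then the posterior mean under the true model, called the Bayes-optimal (BO) estimate.

Gu and Obuchi \cite{GO} compared these two approaches for a two-class Gaussian mixture. They derived approximate message passing (AMP) algorithms and their state evolution (SE) by the cavity method. From numerical solutions of SE they concluded that tuned $\ell_2$-regularized maximum likelihood estimation (RMLE) is nearly optimal in mean squared error (MSE) and in generalization error (GE), particularly with many unlabeled samples. They also observed that the best regularization strength is finite, and that GE behaves exceptionally for balanced classes.

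These findings raise three questions. Can tuning ever close the gap? If not, how large is the gap, and which regularization minimizes it? Can a modification of the likelihood remove it? The main obstacle is that the objective is not convex. A solution of SE need not describe the global minimizer, and \cite{GO} predicts replica symmetry breaking (RSB) in part of the parameter space.

We answer the first and third questions at arbitrary sample ratios, and the second to leading order at large sample ratio. Section~\ref{sec:related} reviews earlier work and summarizes the results. Section~\ref{sec:form} introduces the model, AMP, and SE. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related work and main results}\label{sec:related}
\subsection{Related work}
The BO performance for balanced classes was computed by Tanaka \cite{Tanaka} with the replica method and established by Lelarge and Miolane \cite{LM}. The underlying rectangular rank-one problem was solved in \cite{Miolane}. We need a version with both labels and imbalance. We derive it by the area argument of \cite{DAM} and claim no novelty for it.

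For convex losses with labeled data, the distance to the BO error has been studied in \cite{Mignacco,Aubin,Taheri}. For non-convex generalized linear models, Vilucchio et al.\ \cite{Vil} combine a Gaussian comparison with AMP to prove the replica-symmetric formula. They assume that a solution of the scalar variational problem satisfies weak convexity and replicon conditions. Montanari and Saeed \cite{MS} give sufficient conditions for a non-convex landscape to become trivial, and uniform convergence of such landscapes at large sample size is studied in \cite{MBM}. These works do not determine the gap considered here. Our analysis of RMLE takes a different route: it tests the stationarity equation along the line spanned by the posterior mean.

Optimal losses built from Moreau envelopes are due to Bean et al.\ \cite{Bean} and Advani and Ganguli \cite{AG}. The latter argue heuristically that such losses attain the BO error in log-concave models. The mixture likelihood is not log-concave. Our smoothed objective is also a form of the Thouless--Anderson--Palmer (TAP) free energy. For $\mathbb Z_2$-synchronization, Fan, Mei and Montanari \cite{FMM} proved that the global TAP minimizer is BO at sufficiently large signal strength. Celentano, Fan and Mei \cite{CFM} proved that a BO local minimizer exists everywhere above the detection threshold. The reduction to a scalar problem by Gaussian comparison follows \cite{CFM,Vil}. What we add is the global solution of that scalar problem for the labeled-unlabeled mixture, where class imbalance destroys the concavity of the overlap map.

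\subsection{Main results}
Theorem~\ref{thm:strict} shows that RMLE has a positive gap in both errors whenever labels or imbalance are present. It covers all stationary points and all data-dependent regularization strengths, including those in the predicted RSB region. Theorem~\ref{thm:sharp}, the central result, shows that the optimally tuned gap is $(C+o(1))\alpha^{-3}$ and gives explicit formulas for $C$ and for the optimal regularization. Theorem~\ref{thm:exact} replaces near-optimality by exact optimality, at all parameter values, for the global minimizer of a smoothed likelihood.

\section{Formulation}\label{sec:form}
\subsection{Problem setting}
We use the model of \cite{GO}. The center is $\w_0\sim\mathcal N(0,\lambda_0^{-1}I_N)$. Given $\w_0$, the samples are independent copies of
\[
\x=y\,\w_0/\sqrt N+\bm\xi,\qquad \PP(y=1)=\rho=1-\PP(y=-1),\qquad \bm\xi\sim\mathcal N(0,\sigma^2I_N).
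\]
There are $M_l=\alpha_lN$ labeled and $M_u=\alpha_uN$ unlabeled samples, with $\alpha_l\ge0$, $\alpha_u>0$, and $\alpha=\alpha_l+\alpha_u$. Integer parts are ignored, and $N\to\infty$. By rescaling we take $\sigma=1$, so that $s=1/\lambda_0$ is the signal-to-noise ratio. By symmetry we take $\rho\in[1/2,1)$. As in \cite{GO}, the \emph{baseline case} is $\rho=1/2$, $\alpha_l=0$. There the sign of $\w_0$ cannot be identified.

Let $A$ be the matrix whose rows are the unlabeled samples divided by $\sqrt N$. Put
\[
\bb=\frac1{\sqrt N}\sum_{\mu\le M_l}y_\mu\x_\mu=\alpha_l\w_0+\sqrt{\alpha_l}\,\bm g,\qquad
h=\frac12\log\frac\rho{1-\rho},\qquad \phi(u)=\log\big(\rho e^u+(1-\rho)e^{-u}\big).
\]
Here $\bm g$ is standard Gaussian and $\phi'(u)=\tanh(h+u)$. Scalar functions act on vectors entrywise. Up to a constant, the regularized negative log-likelihood is
\begin{equation}\label{eq:L}
L_\lambda(\w)=\frac{\lambda+\alpha}2\|\w\|^2-\bb\cdot\w-\sum_{\nu\le M_u}\phi\big((A\w)_\nu\big).
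\end{equation}
An estimator is a measurable function of the data. By \emph{an RMLE} we mean any estimator $\wh$ with $\nabla L_\lambda(\wh)=0$, where $\lambda\ge0$ may also depend on the data. The BO estimate is $\wB=\E[\w_0\mid \bb,A]$.

Write $R(\w)=\w\cdot\w_0/N$ and $Q(\w)=\|\w\|^2/N$, and let $H$ be the standard Gaussian tail function. The MSE of $\w$ and the GE of the classifier $\operatorname{sign}(\w\cdot\x/\sqrt N+h)$ are
\[
\MSE(\w)=\frac{\|\w-\w_0\|^2}N,\qquad
\GE(\w)=\cG(R,Q):=\rho H\Big(\frac{R+h}{\sqrt Q}\Big)+(1-\rho)H\Big(\frac{R-h}{\sqrt Q}\Big).
\]
For $E\in\{\MSE,\GE\}$, the \emph{gap} of an estimator is $\Delta_E=E(\wh)-E(\wB)$.

\subsection{Approximate message passing and state evolution}
Throughout, $Y$ is distributed as a label and $Z\sim\mathcal N(0,1)$ is independent of it. Given Lipschitz $C^1$ functions $\Gamma^{(n)}$ and constants $\tau_n$, start from $\w^0=0$, $\m^{-1}=0$ and iterate
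\begin{equation}\label{eq:amp}
\begin{aligned}
\bm u^n&=A\w^n-\tau_n\m^{n-1},\qquad \m^n=\Gamma^{(n)}(\bm u^n),\\
\w^{n+1}&=\tau_{n+1}\big(\bb+A^\top\m^n-\alpha_u\E[\Gamma^{(n)\prime}(U_n)]\,\w^n\big).
\end{aligned}
\end{equation}
We use the SE theorem \cite{BM,BMN,FVRS} in the following form. For fixed $n$, the empirical law of $(y_\nu,u^0_\nu,\dots,u^n_\nu)$ converges in probability, in Wasserstein-2 distance, to the law of $(Y,U_0,\dots,U_n)$. Here $U_j=R_jY+Z_j$, and $(Z_j)$ is centered Gaussian with covariance $(Q_{jk})$, independent of $Y$. The parameters satisfy $R_0=Q_{0k}=0$ and
\begin{equation}\label{eq:se}
\begin{aligned}
R_{j+1}&=s\tau_{j+1}\big(\alpha_l+\alpha_u\E[Y\Gamma^{(j)}(U_j)]\big),\\
Q_{j+1,k+1}&=R_{j+1}R_{k+1}/s+\tau_{j+1}\tau_{k+1}\big(\alpha_l+\alpha_u\E[\Gamma^{(j)}(U_j)\Gamma^{(k)}(U_k)]\big).
\end{aligned}
\end{equation}
Moreover $R(\w^j)\to R_j$, $\w^j\cdot\w^k/N\to Q_{jk}$, and $\bb\cdot\w^{j+1}/N\to\alpha_l(R_{j+1}+\tau_{j+1})$. This is the theorem for an i.i.d.\ Gaussian matrix with side information $(\bm y,\w_0,\bm g)$. The rank-one part $\bm y\w_0^\top/N$ of $A$ contributes only asymptotically deterministic multiples of $\bm y$ and $\w_0$.

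\subsection{The BO estimate}
For $U=QY+\sqrt QZ$ we have $\E[Y\mid U]=\phi'(U)$. Set $f(Q)=\E\phi'(U)^2$, so that $f'(Q)=\E(1-\phi'(U)^2)^2$ \cite{GWSV}. Comparison with the linear estimator $U/(1+Q)$ of $Y$ gives
\begin{equation}\label{eq:lin}
Qf'(Q)\le Q\big(1-f(Q)\big)\le f(Q).
\end{equation}
Thus $f$ is increasing and $f(Q)/Q$ is nonincreasing. The equation
\begin{equation}\label{eq:fp}
\frac1{s(s-Q)}=\frac{\alpha_l+\alpha_uf(Q)}Q
\end{equation}
therefore has exactly one root $Q_*\in(0,s)$, and this root is simple. The only exception is the baseline case with $\alpha_us^2\le1$, where there is no root and we put $Q_*=0$. The value $Q_*$ is continuous in $\alpha_l\ge0$. Define
\[
a_*=\alpha_l+\alpha_uf(Q_*),\qquad \tau_*=s-Q_*=\frac1{\lambda_0+a_*},\qquad\text{so that}\quad Q_*=sa_*\tau_*.
\]

\emph{Bayesian AMP} is \eqref{eq:amp} with $\Gamma^{(n)}=\phi'$ and $\tau_{n+1}^{-1}=\lambda_0+\alpha_l+\alpha_uf(Q_n)$, where $Q_0=0$ and $Q_{n+1}=s-\tau_{n+1}$. Induction in \eqref{eq:se} gives $R_j=Q_{jk}=Q_j$ for $j\le k$. Indeed, this covariance makes $U_k$ sufficient for $Y$ given $(U_j,U_k)$, whence $\E\phi'(U_j)\phi'(U_k)=f(Q_j)$. Outside the baseline case, $Q_n\uparrow Q_*$. The following facts are proved in Appendix~\ref{app:bo}.

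\begin{proposition}\label{prop:bo}
Outside the baseline case:
\begin{enumerate}
\item[(a)] Bayesian AMP satisfies $\lim_n\limsup_N\E\|\w^n-\wB\|^2/N=0$. Hence $R(\wB)$ and $Q(\wB)$ tend to $Q_*$, and $\MSE(\wB)\to\tau_*$, in probability.
\item[(b)] Every estimator with $Q(\wh)=O_P(1)$ satisfies $\wh\cdot(\w_0-\wB)/N\to0$ in probability.
\end{enumerate}
In the baseline case, every estimator satisfies $\liminf_N\E\min_\pm\MSE(\pm\wh)\ge\tau_*$.
\end{proposition}

\section{Theoretical results}\label{sec:results}
\subsection{Strict suboptimality of RMLE}
\begin{theorem}\label{thm:strict}
Outside the baseline case there is $\varepsilon=\varepsilon(s,\rho,\alpha_l,\alpha_u)>0$ such that every RMLE satisfies
\[
\PP(\Delta_{\MSE}\ge\varepsilon\ \text{and}\ \Delta_{\GE}\ge\varepsilon)\to1.
\]
The same holds after multiplying the RMLE by any nonzero data-dependent scalar.
\end{theorem}

With $\kappa=\lambda+\alpha$, the stationarity equation is $\kappa\wh=\bb+A^\top\phi'(A\wh)$. We evaluate its right-hand side on the line through $\wB$:
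\[
\z(c)=\bb+A^\top\phi'(cA\wB).
\]
Let $\Pi$ be the projection orthogonal to $\wB$. With $U=Q_*Y+\sqrt{Q_*}Z$, define
\begin{equation}\label{eq:LD}
\begin{aligned}
\Gamma_c(u)&=\phi'\big(c(u+\tau_*\phi'(u))\big),&
a_1(c)&=\alpha_l+\alpha_u\E[\phi'(U)\Gamma_c(U)],\\
\Lambda(c)&=\frac{a_1(c)}{a_*\tau_*}+\alpha_u\E\Gamma_c'(U),&
D(c)&=\min_{k\in\mathbb R}\big\{\alpha_l(1-k)^2+\alpha_u\E(\Gamma_c(U)-k\phi'(U))^2\big\}.
\end{aligned}
\end{equation}
The minimum is attained at $k=a_1(c)/a_*$. The next lemma is proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:res}
Outside the baseline case, $\z(c)\cdot\wB/\|\wB\|^2\to\Lambda(c)$ and $\|\Pi\z(c)\|^2/N\to D(c)$ in probability, uniformly for bounded $c$. The function $D$ is continuous and strictly positive on $\mathbb R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Write $\wh=c\wB+\de$ with $\de\perp\wB$. Let $B(\w)=A^\top\operatorname{diag}(\phi''(A\w))A$, and let $\bar B$ be its average over the segment from $c\wB$ to $\wh$. Stationarity becomes
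\begin{equation}\label{eq:star}
(\kappa-\bar B)\de=\z(c)-\kappa c\wB.
\end{equation}
Hence $\|\Pi\z(c)\|\le(\kappa+\|A\|^2)\|\de\|$. Also $\kappa\|\wh\|\le\|\bb\|+\|A\|\sqrt{M_u}$ and $\kappa\ge\alpha$. We have $\|\bb\|^2/N\to s\alpha_l^2+\alpha_l$ and $\|A\|\le1+\sqrt{\alpha_u}+\sqrt{s\alpha_u}+o_P(1)$. It follows that, with probability tending to one, $|c|\le C$, $0<Q(\wh)\le C$, and
\begin{equation}\label{eq:angle}
\Theta:=\frac{\|\de\|^2}{\|\wh\|^2}\ge\frac{D(c)}{C\alpha^2}.
\end{equation}
The constant $C$ does not depend on $\lambda$. For large $\alpha$ it depends only on $s$ and $\rho$.

Proposition~\ref{prop:bo}(b), applied to $\sqrt N\wh/\|\wh\|$, gives
\[
\gamma:=R(\wh)^2/Q(\wh)=Q_*(1-\Theta)+o_P(1).
\]
Now $\MSE(\wh)\ge\|\w_0\|^2/N-\gamma$. Moreover $\GE(\wh)\ge\cG(\gamma,\gamma)$, because $\cG(\gamma,\gamma)$ is the least error in predicting $Y$ from $\sqrt\gamma Y+Z$. Direct differentiation gives
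\begin{equation}\label{eq:K}
-\frac{d}{d\gamma}\cG(\gamma,\gamma)=K(\gamma):=\sqrt{\frac{\rho(1-\rho)}{2\pi\gamma}}\exp\Big(-\frac\gamma2-\frac{h^2}{2\gamma}\Big)>0.
\end{equation}
Consequently, for both errors,
\begin{equation}\label{eq:gaplow}
\Delta_E\ge\Theta/C-o_P(1).
\end{equation}
The theorem follows from \eqref{eq:angle}, since $\min_{|c|\le C}D(c)>0$ and $\Theta$ is unchanged by rescaling.
\end{proof}

\subsection{Comparison of the optimal RMLE and the BO estimate}
Fix $s$ and $\rho$. Let $\alpha\to\infty$ with $\alpha_l/\alpha\to\eta\in[0,1)$, and keep $\alpha_l$ bounded away from zero if $\rho=1/2$. The regime emphasized in \cite{GO}, with $\alpha_l$ fixed and $\alpha_u$ large, is $\eta=0$. Limits in this subsection are in probability, with $N\to\infty$ taken first.

Let $U=sY+\sqrt sZ$, $m=\tanh(h+U)$, $v=1-m^2$, and $\Ave{\cdot}=(1-\eta)\E[\cdot]$. Define
\begin{equation}\label{eq:V}
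\bar q=1-\Ave v,\qquad J=1-\frac{\Ave{vU^2}}s,\qquad \psi_x=v(m+xU),\qquad
\cV(x)=\Ave{\psi_x^2}-\frac{\Ave{m\psi_x}^2}{\bar q}.
\end{equation}
We will see that $J>0$ and that $\cV$ is a positive, strictly convex quadratic. Put
\[
K_{\MSE}=1,\qquad K_{\GE}=K(s),\qquad x_{\MSE}=0,\qquad
x_{\GE}=\begin{cases}0,&\rho\ne1/2,\\ \operatorname{arg\,min}\cV,&\rho=1/2.\end{cases}
\]

\begin{theorem}\label{thm:sharp}
For $E\in\{\MSE,\GE\}$ let
\begin{equation}\label{eq:const}
C_E=\frac{K_E\,\cV(x_E)}{\bar q^{\,4}}>0,\qquad
\lambda_E=\lambda_0+\frac{\Ave{v(1-2m^2)}-Jx_E}{\bar q}.
\end{equation}
\begin{enumerate}
\item[(a)] Every RMLE satisfies $\alpha^3\Delta_E\ge C_E-o(1)$. If $\alpha^3\Delta_E\to C_E$, then $\lambda\to\lambda_E$.
\item[(b)] There is a deterministic choice $\lambda\to\lambda_E$, independent of $N$, for which any global minimizer of $L_\lambda$ satisfies $\alpha^3\Delta_E\to C_E$.
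\item[(c)] For fixed $\lambda\ge0$, any global minimizer satisfies $\alpha^2\Delta_{\MSE}\to s(\lambda-\lambda_{\MSE})^2/J^2$.
\item[(d)] We have $0<\lambda_{\MSE}\le\lambda_{\GE}<\infty$, and $\lambda_{\MSE}<\lambda_{\GE}$ if and only if $\rho=1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In terms of the moments $\mu_k=\eta+(1-\eta)\E m^k$, the result for MSE reads
\[
\text{optimal gap}\sim\frac{\mu_2\mu_6-\mu_4^2}{\mu_2^5}\,\frac1{\alpha^3},\qquad
\text{optimal }\lambda\to\lambda_0+\frac{1-3\mu_2+2\mu_4}{\mu_2}.
\]
Since $\tau_*\sim1/(\bar q\alpha)$, the relative MSE gap plotted in \cite{GO} has exact order $\alpha^{-2}$. By part (c), any fixed $\lambda\ne\lambda_{\MSE}$ loses a full power of $\alpha$.

Part (d) identifies what is special about balanced classes. For $\rho\ne1/2$ the threshold $h$ makes GE sensitive to the length of $\wh$, and $\lambda$ must be spent on correcting this length. For $\rho=1/2$ only the direction matters, and a larger $\lambda$ improves it. The numerical values $1/\lambda\approx0.70$ for MSE and $1/\lambda\approx0.42$ for GE, reported in \cite{GO} at $\alpha=3$, are ordered in the same way.

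\subsection{Closing the gap}
Let $I(m)$ be the Kullback--Leibler divergence of the law on $\{\pm1\}$ with mean $m$ from the law of $Y$. For $t\in\mathbb R$ put
\begin{equation}\label{eq:G}
G(u,t)=\max_{|m|\le1}\big\{mu-I(m)+tm^2/2\big\}.
\end{equation}
Then $G(\cdot,0)=\phi$, and for $\tau>0$ the function $G(\cdot,-\tau)$ is the Moreau envelope of $\phi$. We use it in place of $\phi$ and let the data select $\tau$:
\begin{equation}\label{eq:cL}
\cL(\w,\tau)=\frac{\lambda_0+\alpha}2\|\w\|^2-\bb\cdot\w-\sum_{\nu}G\big((A\w)_\nu,-\tau\big)
+\frac N2\big[(\lambda_0+\alpha_l)\tau-\log\tau-1\big].
\end{equation}
Write $\cL(\w)=\min_{\tau>0}\cL(\w,\tau)$.

\begin{theorem}\label{thm:exact}
Let $s>0$, $\rho\in[1/2,1)$, $\alpha_l\ge0$, and $\alpha_u>0$ be arbitrary. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, with probability tending to one,
\[
\cL(\w)\le\min\cL+\varepsilon'N\quad\Longrightarrow\quad|R(\w)-Q_*|+|Q(\w)-Q_*|\le\varepsilon
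\]
for all $\w$. In the baseline case $R(\w)$ is replaced by $|R(\w)|$. The same statement holds with $\cL(\cdot,\tau_*)$ in place of $\cL$.
\end{theorem}

The proof is in Appendices~\ref{app:ineq}--\ref{app:exact}. Let $\wh$ minimize $\cL$ up to $o_P(N)$. Outside the baseline case, the theorem and Proposition~\ref{prop:bo} give $\|\wh-\wB\|^2/N\to0$, and both gaps vanish. In the baseline case $\min_\pm\MSE(\pm\wh)\to\tau_*$, which is again optimal.

When $\alpha_l>0$, the hyperparameters need not be known. The label frequency and $(\|\bb\|^2/N-\alpha_l)/\alpha_l^2$ are consistent for $\rho$ and $s$. Substituting them changes $\cL$ by $o_P(N)$, uniformly on sets where $Q$ is bounded.

\section{Conclusion}\label{sec:concl}
Tuned RMLE is never BO in the presence of labels or imbalance, but its gap decays as $\alpha^{-3}$, with explicit constants and explicit optimal regularization. Smoothing the unlabeled part of the likelihood removes the gap at every parameter value.

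Some questions remain. Theorems~\ref{thm:strict} and~\ref{thm:sharp} exclude the baseline case. At fixed $\alpha$ we prove that the RMLE gap is positive but do not compute it, and doing so for all $\lambda$ would require a treatment of the RSB region. Mixtures with more than two classes are not covered.

\appendix
\section{Appendix}
\subsection{The BO estimate via Bayesian AMP}\label{app:bo}
We prove Proposition~\ref{prop:bo}. For $\ell>0$ and $\vartheta\in[0,1]$, consider the observations $\ell\w_0+\sqrt\ell\bm g$ and $\sqrt{\vartheta/N}\,\bm y\w_0^\top+\Xi$, where $\Xi$ is an $M_u\times N$ standard Gaussian matrix. Let $Ni_N(\vartheta,\ell)$ be their mutual information with $(\w_0,\bm y)$. After rescaling $\w_0$ by $\sqrt\vartheta$, Bayesian AMP applies. It estimates $\w_0$ and $\bm y\w_0^\top$ with limiting errors per entry $s-Q$ and $s-qQ$, where
\[
(s-Q)^{-1}=\lambda_0+\ell+\alpha_u\vartheta q,\qquad q=f(\vartheta Q).
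\]
These limits also hold in expectation, because the normalized iterates are bounded by polynomials in $\|A\|$ and $\|\bb\|/\sqrt N$.

Let $i_Y(\gamma)$ be the mutual information between $Y$ and $\sqrt\gamma Y+Z$, and put
\[
i(\vartheta,\ell)=\tfrac12\log\big(1+s(\ell+\alpha_u\vartheta q)\big)+\alpha_ui_Y(\vartheta Q)+\tfrac12\alpha_u\vartheta(s-Q)(1-q).
\]
The I-MMSE identity \cite{GSV} states that the derivative of the mutual information of a Gaussian channel in its signal-to-noise ratio is half the minimum mean squared error (MMSE). In particular $i_Y'=(1-f)/2$, so the expression above is stationary in $(Q,q)$. Hence $\partial_\vartheta i=\alpha_u(s-qQ)/2$ and $\partial_\ell i=(s-Q)/2$. By the AMP bounds and I-MMSE, each partial derivative of $i_N$ has limit superior at most the corresponding derivative of $i$. These derivatives are uniformly bounded.

Since $i_N(0,\ell)=i(0,\ell)$, integration in $\vartheta$ gives $\limsup i_N(1,\ell)\le i(1,\ell)$. The chain rule gives
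\[
\liminf_N i_N(1,L)\ge\tfrac12\log(1+sL)+\alpha_ui_Y(s),
\]
and the right-hand side differs from $i(1,L)$ by a term that vanishes as $L\to\infty$. Integration over $[\ell,L]$ therefore gives $\liminf i_N(1,\ell)\ge i(1,\ell)$. The functions $i_N(1,\cdot)$ are concave, so their derivatives converge too. Thus the MMSE per entry of $\w_0$ tends to $\tau_*(\ell)$, the value of $\tau_*$ at $\alpha_l=\ell$. The lower bound extends to $\ell=0$ by monotonicity and continuity. Part (a) now follows from
\[
\E\|\w^n-\wB\|^2/N=\E\,\MSE(\w^n)-\E\,\MSE(\wB).
\]

For (b) we may assume $\|\wh\|^2=N$. Let $\zeta=\wh\cdot(\w_0-\wB)/N$, and reveal $\bb'=\w_0+\bm g'/\sqrt\epsilon$ with independent standard noise $\bm g'$. The estimator $\wB+\wh\,(\wh\cdot(\bb'-\wB))/N$ has expected error $\E\,\MSE(\wB)-\E\zeta^2+1/(\epsilon N)$. Hence $\limsup\E\zeta^2\le\tau_*(\alpha_l)-\tau_*(\alpha_l+\epsilon)$, and we let $\epsilon\downarrow0$.

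In the baseline case we may assume $\E Q(\wh)=O(1)$. The error of $\operatorname{sign}(\wh\cdot\bb')\wh$ exceeds $\min_\pm\MSE(\pm\wh)$ by at most $4|\wh\cdot\bm g'|/(N\sqrt\epsilon)$, whose mean vanishes. Its expected error is at least $\tau_*(\epsilon)-o(1)$, and we again let $\epsilon\downarrow0$.\qed

\subsection{The stationarity equation along the BO estimate}\label{app:res}
We prove Lemma~\ref{lem:res}. Take $N\to\infty$ and then $n\to\infty$ in Bayesian AMP. We have $\|\w^n-\wB\|^2/N\to0$ by Proposition~\ref{prop:bo}, and $\|\m^n-\m^{n-1}\|^2/N\to0$ by SE. Hence, up to vectors of norm $o_P(\sqrt N)$,
\begin{equation}\label{eq:Aw}
A\w^n=\bm u^n+\tau_*\phi'(\bm u^n),\qquad \z(c)=\bb+A^\top\Gamma_c(\bm u^n).
\end{equation}
Perform step $n$ of \eqref{eq:amp} with $\Gamma^{(n)}=\Gamma_c$ and $\tau_{n+1}=1$. Its output is
\[
\bm\zeta=\bb+A^\top\Gamma_c(\bm u^n)-\alpha_u\E[\Gamma_c'(U_n)]\,\w^n.
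\]
Put $a_2=\alpha_l+\alpha_u\E\Gamma_c(U)^2$. Since $\E[Y\mid U]=\phi'(U)$, equation \eqref{eq:se} gives
\[
\|\bm\zeta\|^2/N\to sa_1^2+a_2,\qquad \bm\zeta\cdot\w^n/N\to a_1Q_*+\tau_*a_1=sa_1.
\]
The coefficient of $\bm\zeta$ along $\wB$ therefore tends to $sa_1/Q_*=a_1/(a_*\tau_*)$. Also
\[
\|\Pi\bm\zeta\|^2/N\to sa_1^2+a_2-s^2a_1^2/Q_*=a_2-a_1^2/a_*=D(c).
\]
Both limits are locally uniform, since $\z(c)/\sqrt N$ is Lipschitz in $c$ with constant $O_P(1)$.

Continuity of $D$ is clear. Suppose $D(c)=0$. Then $\Gamma_c=k\phi'$ on $\mathbb R$, with $k=1$ if $\alpha_l>0$. If $c\ne0$, letting $u\to\infty$ gives $k=\operatorname{sign}c$. Then $h+c(u+\tau_*\phi'(u))=k(h+u)$, which is impossible because $\phi'$ is not affine. If $c=0$, then $\Gamma_c\equiv\tanh h$, so $k=h=0$ and $\alpha_l=0$. This is the excluded baseline case.\qed

\subsection{The gap at large sample ratio}\label{app:sharp}
We prove Theorem~\ref{thm:sharp}. It suffices to treat sequences along which $N$ grows sufficiently fast with $\alpha$. We may therefore assume that all the $o_P(1)$ errors above are $O(\alpha^{-4})$ outside an event of vanishing probability, and we discard such events. Write $\tau=\tau_*$, so that $Q_*\to s$ and $\alpha\tau\to1/\bar q$. For an RMLE $\wh=c\wB+\de$, put
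\[
c=1+x\tau,\qquad d=\|\de\|^2/N.
\]

\paragraph{Step 1: the constants.}
The quantity $1-\E[vU^2]/s$ is the Fisher information for $a$ in the observation $aY+Z$ at $a=\sqrt s$. It is positive, so $J>0$. Next,
\[
\cV(x)=\min_k\{\eta k^2+\Ave{(\psi_x-km)^2}\}.
\]
The functions $m$, $vm$, and $vU$ of $U$ are linearly independent, so $\cV$ is positive and strictly convex. By \eqref{eq:lin}, $\Ave{v(1-2m^2)}>-\Ave v\ge-\bar q/s$, which gives $\lambda_{\MSE}>0$.

Let $\rho=1/2$. Reweight the law of $U$ by $(1-\eta)m^2/\bar q$ and add mass $\eta/\bar q$ at $U=\infty$. Under this probability measure, $\cV(x)=\bar q\operatorname{Var}(v+x\,vU/m)$. Both $v=\operatorname{sech}^2U$ and $vU/m=2U/\sinh2U$ strictly decrease in $|U|$, so their covariance is positive. Hence $x_{\GE}<0$, which proves (d).

\paragraph{Step 2: expansion of $D$ and $\Lambda$.}
Regard $m$, $v$, and $\psi_x$ as functions of $u$. For bounded $x$, Taylor's formula gives
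\[
\Gamma_c=m+\tau\psi_x+O(\tau^2(1+u^2)),\qquad \Gamma_c'=v+\tau\psi_x'+O(\tau^2(1+u^2)).
\]
We have $m\psi_x+\psi_x'=v(1-2m^2)+x(v-mvu)$. Gaussian integration by parts and $\E[Y\mid U]=m$ give $\E[vU^2]=s\E[v-mvU]$. Substituting in \eqref{eq:LD} and using $1/\tau=\lambda_0+a_*$, we obtain, uniformly for bounded $x$,
\begin{equation}\label{eq:exp}
D(c)=\frac{\cV(x)+o(1)}{\alpha\bar q^{\,2}},\qquad
\Lambda(c)=\alpha+\lambda_{\MSE}+\frac{(1-J)x}{\bar q}+o(1).
\end{equation}
The component of \eqref{eq:star} along $\wB$ gives $\kappa c=\Lambda(c)+O(\alpha\sqrt d)+o(1)$. Therefore
\begin{equation}\label{eq:lamx}
\lambda=\lambda_{\MSE}-Jx/\bar q+o(1)\qquad\text{whenever }x=O(1)\text{ and }d=O(\alpha^{-3}).
\end{equation}

\paragraph{Step 3: curvature.}
We claim that for $\lambda=O(1)$, uniformly over $\|\w-\w_0\|=o(\sqrt N)$,
\begin{equation}\label{eq:hess}
\kappa-B(\w)=\alpha\big(\bar q\,\Pi+J(I_N-\Pi)+o(1)\big)
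\end{equation}
in operator norm. Put $\om=\w/\sqrt N$ and condition on $\w_0$. Then
\[
B(\w)/\alpha_u=M_u^{-1}\sum_\nu\phi''(\x_\nu\cdot\om)\x_\nu\x_\nu^\top.
\]
We use the following bound \cite[Theorem 5.39 and Remark 5.40]{Ver}. For $n$ i.i.d.\ vectors in $\mathbb R^N$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\max(\epsilon,\epsilon^2)$ of its mean with probability at least $1-2e^{-u^2}$, where $\epsilon=(\sqrt N+u)/\sqrt n$.

Apply this to $\sqrt{\phi''(\x_\nu\cdot\om_0)}\,\x_\nu$. The mean has eigenvalue $\E v+o(1)$ on $\w_0^\perp$ and $\E[vU^2]/s+o(1)$ along $\w_0$. Since $\|\wB-\w_0\|=o(\sqrt N)$, this proves \eqref{eq:hess} at $\w_0$. The same bound and a union bound show that, for fixed $\zeta\in(0,1)$, all sets $S$ of at most $\zeta M_u$ indices satisfy
\[
\Big\|M_u^{-1}\sum_{\nu\in S}\x_\nu\x_\nu^\top\Big\|\le C\big(\alpha_u^{-1}+\zeta\log(e/\zeta)\big).
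\]
If $\|\om-\om_0\|\le\epsilon$, then at most $C\epsilon M_u$ indices have $|\x_\nu\cdot(\om-\om_0)|>\sqrt\epsilon$. As $\phi''$ is bounded and Lipschitz, $\|B(\w)-B(\w_0)\|/\alpha_u\le C(\sqrt\epsilon+\alpha_u^{-1})$. This proves the claim.

\paragraph{Step 4: a formula for the gaps.}
Suppose $x=O(1)$, $\lambda=O(1)$, and $d=o(1)$. Apply $\Pi$ to \eqref{eq:star} and use \eqref{eq:exp} and \eqref{eq:hess}. This gives
\begin{equation}\label{eq:d}
d=(1+o(1))\frac{D(c)}{(\alpha\bar q)^2}=\frac{\cV(x)+o(1)}{\alpha^3\bar q^{\,4}}.
\end{equation}
In particular \eqref{eq:lamx} applies. By Proposition~\ref{prop:bo}, up to negligible errors, $R(\wh)=cQ_*$ and $Q(\wh)=c^2Q_*+d$. Thus $\Delta_{\MSE}=d+Q_*\tau^2x^2$.

For GE put $a=R/\sqrt Q$ and $e=h/\sqrt Q$. As a function of $e$, the error $\rho H(a+e)+(1-\rho)H(a-e)$ has a nondegenerate minimum at $e=h/a$, with value $\cG(a^2,a^2)$. Here
\[
a^2=Q_*-(1+o(1))d,\qquad e-h/a=-h\,\frac{c\tau xQ_*+d}{R\sqrt Q}.
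\]
Together with \eqref{eq:K}, this yields for both errors
\begin{equation}\label{eq:gap}
\alpha^3\Delta_E=\frac{K_E\cV(x)}{\bar q^{\,4}}+k_E(1+o(1))\,\alpha x^2+o(1).
\end{equation}
The constants are $k_{\MSE}=s/\bar q^{\,2}$, $k_{\GE}>0$ if $\rho\ne1/2$, and $k_{\GE}=0$ if $\rho=1/2$.

\paragraph{Step 5: the lower bound.}
For (a) it suffices to work on the event $\alpha^3\Delta_E\le2C_E$. There \eqref{eq:gaplow} and \eqref{eq:angle} give $d=O(\alpha^{-3})$ and $D(c)=O(1/\alpha)$. Both $c$ and the minimizer $k$ in \eqref{eq:LD} are bounded, and $\Gamma_c(u)=\phi'(cu)+O(\tau)$. Hence, with $U=Q_*Y+\sqrt{Q_*}Z$,
\begin{equation}\label{eq:ck}
\|\phi'(cU)-k\phi'(U)\|_{L^2}=O(1/\alpha),\qquad \alpha_l(1-k)^2=O(1/\alpha).
\end{equation}
Any limit point of $(c,k)$ satisfies $\tanh(h+cu)=k\tanh(h+u)$ for all $u$. If $h>0$, taking $u=0$ gives $k=1$. If $h=0$, the second bound gives $k=1$. In either case $c=1$, so $(c,k)\to(1,1)$. Now
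\[
\phi'(cU)-k\phi'(U)=(c-1)vU-(k-1)m+O((c-1)^2U^2).
\]
Since $vU$ and $m$ are linearly independent, \eqref{eq:ck} implies $c-1=O(1/\alpha)$, that is, $x=O(1)$.

By \eqref{eq:lamx}, $\lambda=O(1)$, so \eqref{eq:gap} applies. If $k_E>0$, it forces $x\to0=x_E$ and gives the lower bound. If $k_E=0$, it gives the lower bound because $x_E$ minimizes $\cV$, and asymptotic equality forces $x\to x_E$. Finally, $x\to x_E$ implies $\lambda\to\lambda_E$ by \eqref{eq:lamx}.

\paragraph{Step 6: global minimizers.}
Let $\lambda=O(1)$ and let $\wh$ be a global minimizer. Symmetrization and the contraction inequality \cite{LT} bound the expectation of
\[
\sup_{\|\om\|\le C}\Big|M_u^{-1}\sum_\nu\phi(\x_\nu\cdot\om)-\E[\phi(\x\cdot\om)\mid\w_0]\Big|
\]
by $O(\alpha^{-1/2})$. Let $p_{\om}$ be the mixture law with centers $\pm\om$. Uniformly on $\|\om\|\le C$, and up to a constant,
\[
L_\lambda(\w)/(\alpha N)=\tfrac\eta2\|\om-\om_0\|^2+(1-\eta)\operatorname{KL}(p_{\om_0}\|p_{\om})+o(1).
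\]
The divergence is a continuous function of the Gram matrix of $(\om,\om_0)$. It vanishes only at $\om_0$, and also at $-\om_0$ if $\rho=1/2$. In the latter case $L_\lambda(-\w)-L_\lambda(\w)=2\bb\cdot\w$, so $\bb\cdot\wh\ge0$. This excludes a neighborhood of $-\w_0$, because the cosine between $\bb$ and $\w_0$ is bounded below by a positive constant. Thus $\|\wh-\w_0\|=o(\sqrt N)$.

Let $\tilde B$ be the average of $B$ on the segment from $\wB$ to $\wh$. Up to a negligible error,
\begin{equation}\label{eq:newton}
(\kappa-\tilde B)(\wh-\wB)=(\Lambda(1)-\kappa)\wB+\Pi\z(1).
\end{equation}
By \eqref{eq:exp}, the right-hand side has norm $O(\sqrt N)$. By \eqref{eq:hess}, $x=O(1)$ and $d=o(1)$, so Step 4 applies. For fixed $\lambda$, \eqref{eq:lamx} gives $x\to\bar q(\lambda_{\MSE}-\lambda)/J$. With \eqref{eq:gap}, this proves (c). It also proves (b) when $k_E=0$, by taking $\lambda=\lambda_{\GE}$.

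If $k_E>0$, take $\lambda=\Lambda(1)-\alpha$, which tends to $\lambda_E>0$. The right-hand side of \eqref{eq:newton} is then $\Pi\z(1)$, of norm $O(\sqrt{N/\alpha})$. Inverting \eqref{eq:hess} shows that $c-1=o(\alpha^{-3/2})$. So $\alpha x^2\to0$, and \eqref{eq:gap} proves (b).\qed

\subsection{Two inequalities for the imbalanced scalar channel}\label{app:ineq}
Let $F(u,t)$ be the maximizer in \eqref{eq:G}. The function $x\mapsto F(x-h,t)$ is odd. For $x>0$ it is the unique positive root $m$ of $\operatorname{artanh}m-tm=x$, so it is increasing and concave on $(0,\infty)$. It jumps at zero if $t>1$. For $t<1$ it is smooth, and with $v=1-F^2$,
\begin{equation}\label{eq:Fp}
\partial_uF=\frac v{1-tv},\qquad \partial_u\log\partial_uF=-\frac{2F}{(1-tv)^2}.
\end{equation}
Fix $Q>0$ and put $P(x)=\E F(x+\sqrt QZ-h,t)$ and $p=P'$. The function $p$ is the Gaussian convolution of a symmetric unimodal measure. It is therefore even, positive, and nonincreasing on $[0,\infty)$. Define
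\[
g(R)=\E[YF(RY+\sqrt QZ,t)]=\rho P(R+h)+(1-\rho)P(R-h).
\]
Then $g'(R)=\E[ZF(RY+\sqrt QZ,t)]/\sqrt Q$. For $h>0$ the function $g$ need not be concave on $[0,\infty)$. The following lemma serves as a substitute.

\begin{lemma}\label{lem:A}
Let $R\ge0$. If $R\le Q$ or $t\le0$, then $Rg'(R)\le g(R)$. For $t\le0$ this also holds at $Q=0$.
\end{lemma}
\begin{proof}
The function $W(x)=P(x)-xp(x)$ is odd and nondecreasing. Put $x_1=|R-h|$, $x_2=R+h$, and $p_i=p(x_i)$. Since $1-\rho=\rho e^{-2h}\le\rho$,
\begin{align*}
g(R)-Rg'(R)&=\rho[W(R+h)+hp_2]+(1-\rho)[W(R-h)-hp_1]\\
&\ge\rho\big[W(x_2)-W(x_1)-h(e^{-2h}p_1-p_2)\big].
\end{align*}
This is nonnegative if $p_2\ge e^{-2h}p_1$. The function $p(x)e^{x^2/2Q}$ is a positive mixture of functions $\cosh(xz/Q)$. Hence $p_2\ge e^{-2hR/Q}p_1$, which settles the case $R\le Q$.

Let $t\le0$ and $p_2<e^{-2h}p_1$. By \eqref{eq:Fp}, $|p'|\le2p$. Choose $x_3\in[x_1,x_2]$ with $p(x_3)=e^{-2h}p_1$. Then $x_3\ge x_1+h$, so
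\[
W(x_2)-W(x_1)\ge\int_{x_3}^{x_2}x\,(-p'(x))\,dx\ge h(e^{-2h}p_1-p_2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:B}
Let $t=0$, $R,Q>0$, and $\theta=R/Q$. Put $r_0=g(R)$ and $q_0=\E\phi'(RY+\sqrt QZ)^2$. Then
\[
\theta r_0<q_0\le r_0/\theta\quad\text{if }\theta<1,\qquad
r_0/\theta<q_0\le\theta r_0\quad\text{if }\theta>1.
\]
\end{lemma}
\begin{proof}
We have $r_0>0$, $q_0=1-g'(R)$, and $g(Q)=1-g'(Q)=f(Q)$. Given $u=RY+\sqrt QZ$, the conditional mean of $Y$ is $\phi'(\theta u)$. For $\theta\ne1$ it is not proportional to $\phi'(u)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
r_0^2<q_0f(\theta^2Q).
\end{equation}

Let $\theta<1$. Lemma~\ref{lem:A} gives $r_0\ge\theta f(Q)\ge\theta f(\theta^2Q)$, so $q_0>\theta r_0$ by \eqref{eq:cs}. For $x\ge0$, the function $-p'(x)e^{x^2/2Q}$ is a positive mixture of functions $\sinh(xz/Q)$ with $z>0$. Hence $-p'(R'+h)\ge e^{-2h}|p'(R'-h)|$ for $R'\in[0,Q]$, which implies $g''\le0$ there. It follows that $q_0\le f(Q)\le r_0/\theta$.

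Let $\theta>1$. The function $R'\mapsto R'g(R')+Qg'(R')$ equals $Q$ at $R'=Q$. By Lemma~\ref{lem:A} and $|g''|\le2g'$, its derivative is at least $2(R'-Q)g'(R')$. Thus $Rr_0+Q(1-q_0)\ge Q$, that is, $q_0\le\theta r_0$.

By \eqref{eq:cs}, it remains to show $f(\theta^2Q)\le\theta r_0$. Put
\[
k(x)=\rho\tanh(x+h)+(1-\rho)\tanh(x-h),\qquad j(x)=\theta k(x)-k(\theta x).
\]
Then $\theta r_0-f(\theta^2Q)=\E j(R+\sqrt QZ)$. Lemma~\ref{lem:A} at $Q=0$ gives $j(x)\ge0$ for $x\ge0$. Also
\[
k(x)+k(-x)=\frac{2(2\rho-1)\sinh2h}{\cosh2x+\cosh2h}
\]
is nonnegative and nonincreasing on $[0,\infty)$, so $j(x)+j(-x)\ge0$. The density of $R+\sqrt QZ$ is at least as large at $x\ge0$ as at $-x$. Hence $\E j(R+\sqrt QZ)\ge0$.
\end{proof}

\subsection{Global solution of the scalar problem}\label{app:scalar}
On the domain $V:=Q-R^2/s\ge0$, $\tau>0$, define $\Phi(R,Q,\tau)=\inf_{\chi>0}\Psi$, where
\begin{equation}\label{eq:Psi}
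\begin{aligned}
\Psi(R,Q,\tau,\chi)={}&\alpha_lR-\frac{\lambda_0+\alpha}2Q+\frac V{2\chi}+\frac{\alpha_l(\chi-\tau)}2\\
&+\alpha_u\E G(RY+\sqrt QZ,\chi-\tau)-\frac{\lambda_0\tau-\log\tau-1}2.
\end{aligned}
\end{equation}
Put also
\[
\Omega(Q)=\frac{(\lambda_0+\alpha_l-\alpha_u)Q}2+\alpha_u\E\phi(QY+\sqrt QZ)+\frac12\log(s-Q).
\]

\begin{proposition}\label{prop:scalar}
The maximum of $\Phi$ is $\Omega(Q_*)$. It is attained only at $(Q_*,Q_*,\tau_*)$ and, in the baseline case, at $(-Q_*,Q_*,\tau_*)$.
\end{proposition}

\begin{proof}
\emph{Step 1: existence and the boundary.}
The function $\Phi$ is upper semicontinuous. Taking $\chi=2/(\lambda_0+\alpha)$ and using $G(u,t)\le|u|+\max(t,0)/2$ shows that its superlevel sets are compact. So a maximizer exists.

For $V>0$, the function $\Psi$ is strictly convex in $\chi$ and diverges at $0$ and $\infty$. It is $C^1$ in all variables by dominated convergence, since $\partial_uG=F$ and $\partial_tG=F^2/2$ for $u\ne-h$. If $Q_*>0$, the minimizing $\chi$ at $(Q_*,Q_*,\tau_*)$ is $\tau_*$, and substitution gives $\Phi=\Omega(Q_*)$. Moreover $\Omega(Q_*)>\Omega(0)$, because
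\[
2\Omega'(Q)=\alpha_l+\alpha_uf(Q)-\frac Q{s(s-Q)}>0\qquad\text{on }(0,Q_*).
\]

Let $\Psi_0$ be \eqref{eq:Psi} with the term $V/(2\chi)$ deleted and $\chi=0$. Put $a_0=\alpha_l+\alpha_u\E F(RY+\sqrt QZ,-\tau)^2$. Convexity of $G$ in $t$ gives $\Phi\ge\Psi_0+\sqrt{Va_0}$, with equality when $V=0$. By \eqref{eq:Fp}, $\Psi_0$ is Lipschitz in $Q$. Thus a point with $V=0$ and $a_0>0$ is improved by slightly increasing $Q$.

The only other boundary points are $(0,0,\tau)$ in the baseline case. Among them $\Phi$ is uniquely maximal at $\tau=s$, with value $\Omega(0)$. This is the asserted point if $Q_*=0$, and it is not a maximizer otherwise. It remains to identify maximizers with $V>0$.

\emph{Step 2: the stationarity equations.}
For $R>0$,
\[
\Psi(R,\cdot)-\Psi(-R,\cdot)=2\alpha_lR+\alpha_u(2\rho-1)\int_{|R-h|}^{R+h}P(x)\,dx.
\]
This is zero in the baseline case and positive otherwise, so we may assume $R\ge0$. By Danskin's theorem, all partial derivatives of $\Psi$ vanish at a maximizer of $\Phi$ and its unique minimizing $\chi$. Put $t=\chi-\tau$ and $F=F(RY+\sqrt QZ,t)$, and define $r,q,T$ by
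\[
\alpha r=\alpha_l+\alpha_ug(R),\qquad \alpha q=\alpha_l+\alpha_u\E F^2,\qquad \alpha T=\alpha_ug'(R).
\]
Here $0<q<1$ and $T>0$. The stationarity equations are
\begin{equation}\label{eq:stat}
R=s\chi\alpha r,\qquad V=\chi^2\alpha q,\qquad \chi^{-1}=\lambda_0+\alpha(1-T),\qquad \tau^{-1}=\lambda_0+\alpha q.
\end{equation}
They imply
\begin{equation}\label{eq:cons}
t=\alpha\chi\tau\,\big(T-(1-q)\big),\qquad Q=\alpha\chi^2(q+s\alpha r^2),\qquad
\frac QR=\frac\chi\tau\cdot\frac{q+s\alpha r^2}{r(1+s\alpha q)},
\end{equation}
the last identity for $R>0$. Outside the baseline case $r>0$, so $R>0$.

\emph{Step 3: the bound $S:=\alpha\chi\tau T\le1$.}
Note that $\tau<s$. If $R=0$, we are in the baseline case and $\Psi$ is smooth and even in $R$. The right derivative of $\Phi$ with respect to $R^2$ is then $(\alpha T-1/(s\chi))/2$. It must be nonpositive, so $S\le1$. If $R>0$ and either $R\le Q$ or $t\le0$, Lemma~\ref{lem:A} gives $RT\le r$. By \eqref{eq:stat}, again $s\chi\alpha T\le1$ and $S\le1$.

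Suppose finally that $R>Q$ and $t>0$. Then \eqref{eq:cons} gives
\[
T>1-q,\qquad S<\frac{QT}{q+s\alpha r^2},\qquad (r-q)(1-s\alpha r)>0.
\]
Consider the variable that equals $Y$ with probability $\alpha_l/\alpha$ and $F$ otherwise. Bessel's inequality for the orthonormal pair $(Y,Z)$ gives $r^2+QT^2\le q$. There are two cases.

If $r>q$, then $QT(1-q)\le QT^2\le q(1-q)$. So $QT\le q$ and $S<1$.

If $r<q$, then $s\alpha r>1$. The value $F(u,t)$ has the sign of $\phi'(u)$ and at least its modulus. Hence $r\ge g(R)\ge g(Q)\ge f(Q)$, and \eqref{eq:lin} gives $Q(1-r)\le r$. Since $q-r^2\le(1-r)(q+r)$,
\[
(QT)^2\le Q(q-r^2)\le r(q+r)\le(q+s\alpha r^2)^2.
\]
So $S<1$ here as well.

\emph{Step 4: $t=0$.}
By \eqref{eq:cons}, $t<S\le1$, so $F$ is smooth and $\alpha T=\alpha_u\E\partial_uF$. By \eqref{eq:Fp}, $\partial_uF-v=tv\,\partial_uF$. The first identity in \eqref{eq:cons} becomes
\[
t=t\,\chi\tau\alpha_u\E[v\,\partial_uF].
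\]
The factor multiplying $t$ on the right is strictly smaller than $S$. Hence $t=0$.

\emph{Step 5: $R=Q=Q_*$.}
If $R=0$, then $r=0$ and $S=Q(1-q)/q$. The Gaussian Poincar\'e inequality gives
\[
q=\operatorname{Var}\tanh(\sqrt QZ)\le Q\,\E v^2<Q(1-q),
\]
which contradicts $S\le1$. So $R>0$. With $\theta=R/Q$, \eqref{eq:cons} reads
\[
\frac1\theta=\frac1{1+s\alpha q}\cdot\frac qr+\frac{s\alpha q}{1+s\alpha q}\cdot\frac rq.
\]
The inequalities of Lemma~\ref{lem:B} pass to $(r,q)$, which is a convex combination of $(r_0,q_0)$ and $(1,1)$ with positive weight on the former. They make the right-hand side smaller than $1/\theta$ if $\theta<1$, and larger if $\theta>1$. Therefore $R=Q$ and $\alpha r=\alpha q=\alpha_l+\alpha_uf(Q)$. Now \eqref{eq:stat} reduces to \eqref{eq:fp}, so $Q=Q_*$ and $\tau=\tau_*$.
\end{proof}

\subsection{From the scalar problem to the global minimizer}\label{app:exact}
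We prove Theorem~\ref{thm:exact} by matching two bounds on $-\cL/N$.

\paragraph{Lower bound.}
The definition \eqref{eq:G} gives $G(u+\tau\phi'(u),-\tau)=\phi(u)+\tau\phi'(u)^2/2$. Outside the baseline case, this identity, \eqref{eq:Aw}, and SE show that Bayesian AMP satisfies $-\cL(\w^n,\tau_*)/N\to\Omega(Q_*)$ as $N\to\infty$ and then $n\to\infty$. In the baseline case, run AMP with an artificial vector $\bb=\ell\w_0+\sqrt\ell\bm g$ and use its iterates as test points. The resulting change in $\cL/N$ vanishes as $\ell\downarrow0$, and $Q_*$ is continuous in $\ell$. In all cases,
\begin{equation}\label{eq:lower}
-\min_{\w}\cL(\w)/N\ge-\min_{\w}\cL(\w,\tau_*)/N\ge\Omega(Q_*)-o_P(1).
\end{equation}

\paragraph{Upper bound.}
The minimizing $\tau$ in \eqref{eq:cL} lies in $[(\lambda_0+\alpha)^{-1},s]$. Since $G$ is $1$-Lipschitz in $u$, all $\w$ with $\cL(\w)\le\min\cL+N$ have $Q(\w)\le C$ with probability tending to one. Condition on $\w_0$ and all the labels. Redefine $R(\w)$ as $\sqrt{s/N}\,\w\cdot\w_0/\|\w_0\|$. This changes $R$ by $o_P(1)$ and ensures $V\ge0$.

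Let $\mathcal K$ be the compact set of $(R,Q,\tau)$ in these ranges with $|R-Q_*|+|Q-Q_*|\ge\varepsilon/2$, using $|R|$ in the baseline case. By Proposition~\ref{prop:scalar} and compactness, there are $\varepsilon'\in(0,1)$ and finitely many $\chi_j>0$ such that
\begin{equation}\label{eq:cover}
\min_j\Psi(R,Q,\tau,\chi_j)\le\Omega(Q_*)-3\varepsilon'\qquad\text{on }\mathcal K.
\end{equation}

Insert \eqref{eq:G} in $-\cL(\w,\tau)$, with one variable $m_\nu\in[-1,1]$ per unlabeled sample. Extend $\m$ to a vector $\tilde\m$ by setting $\tilde m_\mu=y_\mu$ on the labeled samples. If $\Xi$ is the noise matrix of all samples, then
\[
\bb\cdot\w+\m^\top A\w=(\tilde\m\cdot\bm y)(\w\cdot\w_0)/N+\tilde\m^\top\Xi\w/\sqrt N.
\]
For a compact index set, a continuous deterministic function $\varphi$, and independent standard Gaussian vectors $\bm g',\bm Z$, Slepian's lemma \cite{LT} gives
\[
\PP\big(\max\{\tilde\m^\top\Xi\w+\varphi\}\ge u\big)\le
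2\,\PP\big(\max\{\|\tilde\m\|\,\bm g'\cdot\w+\|\w\|\,\bm Z\cdot\tilde\m+\varphi\}\ge u\big).
\]
To see this, add $\|\tilde\m\|\|\w\|g_0$ to the first process, with $g_0$ an independent standard Gaussian. The variances of the two processes then agree, and the covariance of the first exceeds that of the second by
\[
(\|\tilde\m\|\|\tilde\m'\|-\tilde\m\cdot\tilde\m')(\|\w\|\|\w'\|-\w\cdot\w')\ge0.
\]
The factor $2$ comes from restricting to $g_0\ge0$.

In the second process, $\bm g'\cdot\w/N\le\sqrt V+o_P(1)$ uniformly, and the labeled part of $\bm Z\cdot\tilde\m$ is $o_P(N)$. For each $j$,
\[
\|\tilde\m\|\sqrt{V/N}\le\chi_j\|\tilde\m\|^2/(2N)+V/(2\chi_j).
\]
After this bound the maximization over $\m$ separates. It produces $N^{-1}\sum_\nu G(Ry_\nu+\sqrt QZ_\nu,\chi_j-\tau)$. This average converges uniformly on $\mathcal K$, by the law of large numbers and Lipschitz continuity in $(R,\sqrt Q,\tau)$. The comparison objective divided by $N$ is therefore at most $\min_j\Psi(R,Q,\tau,\chi_j)+o_P(1)$.

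By \eqref{eq:cover}, with probability tending to one, $-\cL(\w,\tau)/N\le\Omega(Q_*)-2\varepsilon'$ whenever $(R(\w),Q(\w),\tau)\in\mathcal K$. Together with \eqref{eq:lower}, this proves both assertions of the theorem.\qed

\end{document}
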